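# Estimation of integral functionals over convex classes of densities: one mixture is not enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T(f)=\int\varphi(f)$, where $f$ is a density on $[0,1]^d$ and $\varphi$ is of class $C^2$ with $\varphi''(1)\neq0$. By testing one density against a mixture, Birgé and Massart proved the lower bound $n^{-4s/(4s+d)}$ for estimating $T$ on a Hölder ball of smoothness $s<d/4$. We construct a convex symmetric subset of this ball which has the entropy and the goodness-of-fit testing rate of a ball of smoothness $2s$, and on which the minimax rate of every such $T$ is nevertheless $n^{-4s/(4s+d)}$. On this set, testing one density against a mixture gives no more than $n^{-1/2}+n^{-8s/(8s+d)}$, so that the method fails by a power of $n$ even for $\int f^2$. We also find how large the failure can be when $\varphi''>0$, on convex classes of densities bounded away from zero and infinity. If the method gives the rate $n^{-\gamma}$ with $0<\gamma\le1/2$, the minimax risk is $O(n^{-\gamma/(2-\gamma)})$, and every exponent in $[\gamma/(2-\gamma),\gamma)$ occurs.

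*AMS 2020 subject classifications.* 62G05, 62G10, 62C20.

*Key words and phrases.* Integral functionals, convex classes, minimax lower bounds, mixtures, goodness of fit, restricted isometries.

## 1. Introduction

Suppose that we observe $n$ i.i.d. variables whose density $f$ belongs to a set $\Theta$, and let
$$R_n=\inf_{\hat T}\sup_{f\in\Theta}\mathbb E_f|\hat T-T(f)|$$
be the minimax risk for a real functional $T$. The standard way of bounding $R_n$ from below goes back to Le Cam (1973). Write $\mathbb P_f^n$ for the law of the sample, $\mathbb P_\pi^n=\sum_f\pi(f)\mathbb P_f^n$ for its mixture under a finitely supported prior $\pi$, and $D$ for total variation distance, with values in $[0,1]$. For $1\le M\le M'\le\infty$, let $\beta_n(M,M')$ be the supremum of those $\beta\ge0$ for which there are finitely supported priors $\pi,\pi'$ on $\Theta$, with at most $M$ and $M'$ atoms, such that
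$$D(\mathbb P^n_\pi,\mathbb P^n_{\pi'})\le\tfrac12,\qquad |T(f)-T(g)|\ge\beta\quad\text{whenever }\pi(f)\pi'(g)>0 .$$
Given an estimator, the test which picks the support containing the value of $T$ nearest to $\hat T$ is wrong only if $|\hat T-T(f)|\ge\beta/2$. One of its error probabilities is at least $1/4$, hence
$$R_n\ge\beta_n(M,M')/8. \tag{1.1}$$

How large must $M$ and $M'$ be for (1.1) to give the right rate? For linear functionals on convex classes, Donoho and Liu (1991) showed under mild conditions that $M=M'=1$ is enough. Birgé and Massart (1995) observed that two points do not suffice for
$$T(f)=\int_{[0,1]^d}\varphi(f(x))\,dx. \tag{1.2}$$
They tested one density against the vertices of a cube centered at it, and obtained $\beta_n(1,\infty)\ge c\rho_n(s)$ on Hölder balls of smoothness $s$, where
$$\rho_n(s)=n^{-4s/(4s+d)} .$$
When $s<d/4$ this is the true rate for $\int f^2$ [Bickel and Ritov (1988), Laurent (1996)] and for higher integer powers [Kerkyacharian and Picard (1996), Tchetgen, Li, Robins and van der Vaart (2008)].

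The choice $M=1$ also gives the right rate for quadratic functionals on the usual parameter sets of the Gaussian sequence model; see Donoho and Nussbaum (1990), Cai and Low (2005) and Collier, Comminges and Tsybakov (2017). Accordingly, estimation of a smooth functional is generally expected to be as hard as goodness-of-fit testing and no harder, apart from a term $n^{-1/2}$. Kania, Manole, Wasserman and Balakrishnan (2025) give a recent account. Two mixtures have been used for nonsmooth functionals [Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011)] and for models with several interacting unknown functions [Robins, Tchetgen Tchetgen, Li and van der Vaart (2009)]. This suggests a second-order version of the theorem of Donoho and Liu, saying that $R_n\asymp\beta_n(1,\infty)$ for smooth integral functionals on convex classes.

We show that there is no such theorem. For $0<s<d/4$ and $s<t\le2s$, we build a convex symmetric subset of a Hölder ball of smoothness $s$ on which, for every $\varphi$ of class $C^2$ with $\varphi''(1)\ne0$, one has $R_n\asymp\rho_n(s)$ and
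$$\beta_n(M,M')\asymp\frac1{\sqrt n}+\min\Big\{\frac{\log M'}n,\rho_n(t)\Big\}+\min\Big\{\frac{\log M}n,\rho_n(s)\Big\}. \tag{1.3}$$
The entropy of this set is that of a ball of smoothness $2s$, which is the least compatible with such a risk. The lower bound of Birgé and Massart therefore survives on a much thinner set than a Hölder ball, but to prove it there by (1.1) one needs exponentially many hypotheses on both sides. For $s=d/8$ and $t=d/4$, one mixture gives only $n^{-1/2}$, while the true rate is $n^{-1/3}$. This case is extreme: when $\varphi''>0$ and the class is convex and bounded away from zero and infinity, $\beta_n(1,\infty)=O(n^{-1/2})$ implies $R_n=O(n^{-1/3})$.

Here is the idea of the construction for $t=2s$. The cube of Birgé and Massart has dimension $p$, and its vertices lie at distance $\eta=p^{-s/d}$ from the uniform density, with $n\eta^2\approx\sqrt p$. The sample carries an amount of information of order at most $n\eta^2$ about the vertex. Consequently $e^{C\sqrt p}$ vertices drawn at random produce nearly the same mixture as all $2^p$ of them. The convex hull of these few vertices has the desired entropy, but it is as hard to detect as the whole cube.

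To make it visible, we add to each retained vertex a random *signature*, of comparable norm, lying in a space of dimension about $\sqrt p$. Convex combinations can cancel one signature, so we use one in each dyadic dimension between $\sqrt p$ and $p$. A combination of appreciable norm then always leaves a trace of comparable size in a space of low dimension, and this yields fast tests. Finally we put into the class some decoys, which are signatures with no vertex attached. The sample easily reveals that a signature is present. It does not reveal whether a vertex comes with it, and the value of $T$ depends on this.

The tools are borrowed from several places. The replacement of a mixture by a random subsample is the soft covering argument of Wyner (1975) and Han and Verdú (1993). The signatures work because of the restricted isometry property of random sign matrices [Candès, Romberg and Tao (2006), Baraniuk, Davenport, DeVore and Wakin (2008)], in the manner of Kashin's (1977) bounds on widths. In the converse we bound entropy by means of a testing rate. An inequality of this kind was proved, up to logarithms, by Jia and Polyanskiy (2025) for orthosymmetric convex sets of Gaussian means. On our class a first-order correction of a plug-in estimator is rate optimal. Balakrishnan, Kennedy and Wasserman (2023) reach the same conclusion on unstructured $\mathbb L^2$ neighborhoods of a pilot estimate, but in their setting testing is hard as well.

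Section 2 contains the construction and the lower bounds, and Section 3 the upper bounds. We do not treat functionals involving derivatives, and our converse does not cover functions $\varphi$ whose second derivative vanishes somewhere.

We end with some notation. From now on $T$ is given by (1.2). The norm and scalar product of $\mathbb L^2([0,1]^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $|\cdot|_1$, $|\cdot|_2$ are the usual norms of vectors. The entropy $H(\varepsilon,\Theta)$ is the logarithm of the smallest cardinality of an $\varepsilon$-net of $\Theta$, for $\|\cdot\|$, contained in $\Theta$. If $s=m+\nu$ with $m$ an integer and $0<\nu\le1$, we put
$$\|h\|_{(s)}=\max_{|\alpha|\le m}\|\partial^\alpha h\|_\infty+\max_{|\alpha|=m}\sup_{x\ne y}\frac{|\partial^\alpha h(x)-\partial^\alpha h(y)|}{|x-y|_2^\nu},\qquad \mathscr B_s=\Big\{h:\ \int h=0,\ \|h\|_{(s)}\le1\Big\}.$$
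The letters $c,C$ denote positive constants which may change from line to line. They never depend on $n$, $M$, $M'$, on a scale, or on the unknown density.

## 2. Lower bounds on a thin convex class

We start with two general facts about mixtures. The first is the chi-square version of Theorem 1 of Birgé and Massart (1995), obtained by Ingster's method [see Ingster and Suslina (2003)].

**LEMMA 1.** *Let $f$ be a density bounded away from zero. Let $u_1,\dots,u_p$ be bounded functions with $\int u_k=0$, $\int u_ku_{k'}/f=0$ for $k\ne k'$ and $\int u_k^2/f=q_k$. Suppose that $f+\sum\xi_ku_k\ge0$ for all signs $\xi_k$, and let $\pi$ be the law of this density for independent uniform signs. If $n^2\sum q_k^2\le1/64$, then $D(\mathbb P_\pi^n,\mathbb P_f^n)\le1/20$.*

**PROOF.** With $\xi'$ an independent copy of $\xi$,
$$1+\chi^2(\mathbb P^n_\pi,\mathbb P^n_f)=\mathbb E\Big(1+\sum_k\xi_k\xi'_kq_k\Big)^n\le\prod_k\cosh(nq_k)\le e^{1/128}.$$
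The first inequality uses $1+y\le e^y$, the quantity in parentheses being nonnegative. We conclude by $4D^2\le\chi^2$. □

**LEMMA 2.** *Let $\pi$ be a finitely supported prior on densities satisfying $\|f-1\|^2\le r$, and let $\hat\pi$ be the empirical distribution of $M$ independent draws from $\pi$. Then*
$$\mathbb E\,D(\mathbb P^n_{\hat\pi},\mathbb P^n_\pi)\le\tfrac12\,(e^{nr}/M)^{1/2}.$$

**PROOF.** The density of $\mathbb P^n_{\hat\pi}$ is an average of $M$ i.i.d. elements of $\mathbb L^2([0,1]^{nd})$ whose mean is the density of $\mathbb P^n_\pi$. Their squared norms are $(1+\|f-1\|^2)^n\le e^{nr}$. The expected squared $\mathbb L^2$ distance between the two densities is thus at most $e^{nr}/M$, and $2D$ is their $\mathbb L^1$ distance. □

Our main result is the following.

**THEOREM 1.** *Let $0<s<d/4$ and $s<t\le2s$. There exist $\kappa>0$ and a compact convex set of densities $\Theta$, symmetric about the uniform density, such that*
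$$1+\kappa\mathscr B_{2s}\subset\Theta\subset1+\tfrac12\mathscr B_s \tag{2.1}$$
*and the following properties hold.*

(i) *$H(\varepsilon,\Theta)\asymp\varepsilon^{-d/(2s)}$ as $\varepsilon\to0$.*

(ii) *For each $\alpha>0$ there are constants $c,C$ such that, for all $g\in\Theta$ and $n\ge2$, some statistic $U_g$ satisfies*
$$\inf_{f\in\Theta}\mathbb P^n_f\Big[c\|f-g\|^2-C\rho_n(t)\le U_g\le C\|f-g\|^2+C\rho_n(t)\Big]\ge1-\alpha. \tag{2.2}$$
*Conversely, for some $c>0$ and all large $n$, the two maximal error probabilities of any test of $f=1$ against $\{f\in\Theta:\|f-1\|^2\ge c\rho_n(t)\}$ add up to at least $3/4$.*

(iii) *Let $\varphi$ be of class $C^2$ on $[\frac12,\frac32]$ with $\varphi''(1)\ne0$. Then, for $n\ge n_0$, we have $R_n\asymp\rho_n(s)$, and* (1.3) *holds uniformly over $1\le M\le M'\le\infty$.*

**REMARK 1.** The set $\Theta$ does not depend on $\varphi$. By (ii), its goodness-of-fit testing rate, for the least favorable simple hypothesis, is $n^{-2t/(4t+d)}$. When $t=2s$, it behaves like the left-hand side of (2.1) for entropy and testing, and obeys the lower bound of the right-hand side for functionals.

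**REMARK 2.** No thinner set will do. By (3.3) below, $R_n=o(\rho_n(s))$ on any class of densities with values in $[\frac12,\frac32]$ and entropy $o(\varepsilon^{-d/(2s)})$.

**REMARK 3.** By (1.3), inequality (1.1) gives the true rate exactly when $\log M\ge cn^{d/(4s+d)}$. The threshold $\frac12$ in the definition of $\beta_n$ plays no special role. The proof of the upper bound in (1.3) works for any fixed threshold below $1$, and so covers the Hellinger formulation in Corollary 1 of Birgé and Massart (1995).

The construction uses the next lemma, which is derived from a known result in the Appendix.

**LEMMA 3.** *There are absolute constants $c,C$ with the following property. Let $\Phi$ be a $p\times p'$ matrix, $p<p'$, whose entries are independent and uniform on $\{\pm p^{-1/2}\}$. With probability at least $1-2e^{-cp}$, every $x$ with $|x|_1\le1$ satisfies*
$$\tfrac12|x|_2-C\Big(\frac{\log p'}p\Big)^{1/2}\le|\Phi x|_2\le\tfrac32|x|_2+C\Big(\frac{\log p'}p\Big)^{1/2}.$$

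*Levels and layers.* Fix an integer $R>2s$. Let $\psi$ be the tensor product of $d$ copies of a compactly supported orthonormal wavelet of class $C^R$ whose moments vanish up to order $R$ [Daubechies (1988)]. The functions $2^{jd/2}\psi(2^jx-z)$, $j\in\mathbb Z$, $z\in\mathbb Z^d$, are orthonormal. For a *level* $l\ge1$ we set
$$L=ld,\qquad\eta=2^{-ls},$$
and we write $\eta_l$ when the level has to be shown.

If the integer $j_0$ is large enough, we can select for every $l$, among the above functions with $j=l+j_0$, a family $\psi_{l,m}$, $1\le m\le2^{L+1}$, with disjoint supports in $[0,1]^d$. Let $F_l$ be its span and $\Pi_l$ the orthogonal projection on $F_l$. By scaling, every function $v=2^{-(L+1)/2}\sum_m\pm\psi_{l,m}$ satisfies
$$\int v=0,\quad\|v\|=1,\quad\|v\|_\infty\le C,\quad\|v\|_{(s)}\le C\eta^{-1},\quad\|v\|_{(2s)}\le C\eta^{-2}. \tag{2.3}$$
For $h\in\mathscr B_{2s}$, Taylor's formula and the vanishing moments give $|\langle h,\psi_{l,m}\rangle|\le C\eta^22^{-L/2}$, whence
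$$\|\Pi_lh\|\le C\eta^2. \tag{2.4}$$

We now apply the Haar transform to the index $m$. For $0\le i\le L$, cut $\{1,\dots,2^{L+1}\}$ into $2^i$ consecutive intervals of equal length. Take the sum of the $\psi_{l,m}$ over the first half of the $k$th interval, subtract their sum over the second half, normalize in $\mathbb L^2$, and call the result $e_{i,k}$. These functions are orthonormal, and those with the same $i$ have disjoint supports. Their span for fixed $i$ is the *layer* $E_{l,i}\subset F_l$. It has dimension $2^i$, and we write $\Pi_{l,i}$ for the projection on it. For $\xi\in\{-1,1\}^{2^i}$, the function
$$v_i(\xi)=2^{-i/2}\sum_k\xi_ke_{i,k}$$
is of the form considered in (2.3).

Let $b=\lceil Ls/t\rceil$. We only use levels $l\ge l_0$, with $l_0$ large, so that $L/2\le b<L$. Define the weights
$$w_i=\tfrac14\big(1+\min\{i-b,L-i\}\big)^{-2},\qquad b\le i\le L.$$
They satisfy $\sum w_i\le1$, $w_b=w_L=\frac14$ and $w_{L-1}\ge\frac1{16}$. To a family of sign vectors $\boldsymbol\xi=(\xi_b,\dots,\xi_L)$ we associate
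$$a^0(\boldsymbol\xi)=\eta\sum_{i=b}^{L-1}w_iv_i(\xi_i),\qquad a^1(\boldsymbol\xi)=a^0(\boldsymbol\xi)+\eta w_Lv_L(\xi_L).$$
Thus $a^0$ consists of signatures only, and $a^1$ carries a vertex as well. The norms of these functions do not depend on $\boldsymbol\xi$, and
$$\|a^0\|^2\ge\frac{\eta^2}{16},\qquad\|a^1\|^2=\|a^0\|^2+\frac{\eta^2}{16}\le\eta^2 . \tag{2.5}$$
By (2.3), both satisfy $\|a\|_\infty\le C\eta$ and $\|a\|_{(s)}\le C$. We fix $\kappa\in(0,\frac12]$ such that $\kappa(\|a\|_{(s)}+\|h\|_{(s)})\le\frac12$ for all these functions $a$, at all levels, and all $h\in\mathscr B_{2s}$.

*The generators.* Let $N=\lceil\exp(2^{1+L/2})\rceil$ and consider $2N$ families $\boldsymbol\xi^1,\dots,\boldsymbol\xi^{2N}$. Put $a_j=a^0(\boldsymbol\xi^j)$ for $j\le N$ and $a_j=a^1(\boldsymbol\xi^j)$ for $j>N$. Let $\pi^0$ and $\pi^1$ be the empirical distributions of the densities $1+\kappa a_j$ for $j\le N$ and $j>N$ respectively. Let $\Phi_i$ be the $2^i\times2N$ matrix with columns $2^{-i/2}\xi_i^j$.

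**CLAIM 1.** *If $l_0$ is large enough, the signs can be chosen at each level $l\ge l_0$ in such a way that*
$$D(\mathbb P^n_{\pi^0},\mathbb P^n_{\pi^1})\le\tfrac14\quad\text{whenever }\eta^2\le\rho_n(s), \tag{2.6}$$
$$D(\mathbb P^n_{\pi^0},\mathbb P^n_1)\le\tfrac14\quad\text{whenever }\eta^2\le\rho_n(t), \tag{2.7}$$
*and, for $b\le i\le L$ and $|x|_1\le1$,*
$$\tfrac12|x|_2-C2^{-(i-b)/2}\le|\Phi_ix|_2\le\tfrac32|x|_2+C2^{-(i-b)/2}. \tag{2.8}$$

**PROOF.** The condition $\eta^2\le\rho_n(s)$ is equivalent to $n\eta^2\le2^{L/2}$. The condition $\eta^2\le\rho_n(t)$ implies $n\eta^2\le2^{b/2}$. Let $\nu^0,\nu^1$ be the laws of $1+\kappa a^0(\boldsymbol\xi)$ and $1+\kappa a^1(\boldsymbol\xi)$ when all signs are independent and uniform.

Suppose that $n\eta^2\le2^{L/2}$. Condition on $\xi_b,\dots,\xi_{L-1}$ and apply Lemma 1 with $f=1+\kappa a^0\ge\frac12$ and $u_k=\kappa\eta w_L2^{-L/2}e_{L,k}$. The $u_k$ have disjoint supports and $q_k\le\eta^22^{-L}/8$, so that $n^2\sum q_k^2\le1/64$. By convexity of $D$,
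$$D(\mathbb P^n_{\nu^0},\mathbb P^n_{\nu^1})\le1/20.$$
If $n\eta^2\le2^{b/2}$, apply Lemma 1 with $f=1$ and the orthogonal functions $\kappa\eta w_i2^{-i/2}e_{i,k}$, $b\le i<L$. Here $n^2\sum q_{i,k}^2\le n^2\eta^42^{-b}\sum w_i^4\le1/64$, which gives $D(\mathbb P^n_{\nu^0},\mathbb P^n_1)\le1/20$.

Now draw the $\boldsymbol\xi^j$ independently and uniformly. For the largest $n$ such that $n\eta^2\le2^{L/2}$, Lemma 2 and (2.5) give
$$\mathbb E\,D(\mathbb P^n_{\pi^\iota},\mathbb P^n_{\nu^\iota})\le\tfrac12\exp(-2^{L/2-1}),\qquad\iota=0,1.$$
With probability tending to $1$ as $l\to\infty$, both distances are at most $1/10$ for this $n$, and therefore for all smaller $n$. Then (2.6) and (2.7) follow from the triangle inequality.

Finally $\log(2N)\le C2^{L/2}\le C2^b$. By Lemma 3, (2.8) fails with probability at most $2\sum_{i\ge b}\exp(-c2^i)$, which tends to $0$. □

We fix such signs and define
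$$K_l=\Big\{\sum_{j=1}^{2N}x_ja_j:\ |x|_1\le1\Big\},\qquad K=\Big\{\sum_{l\ge l_0}c_lv_l:\ v_l\in K_l,\ c_l\ge0,\ \sum c_l\le1\Big\},$$
$$\Theta=1+\kappa(K+\mathscr B_{2s}).$$
This set is convex and symmetric about $1$. It is compact for the uniform norm, because $\mathscr B_{2s}$ and the $K_l$ are compact and the elements of $K_l$ are bounded by $C\eta_l$. The choice of $\kappa$ gives (2.1), so the elements of $\Theta$ are densities with values in $[\frac12,\frac32]$. Every $v\in K$ is the sum of its components $\Pi_lv\in K_l$.

**PROOF OF THE LOWER BOUNDS IN THEOREM 1.** By (2.3), $\mathscr B_{2s}$ contains $c\eta^2v$ for all the functions $v$ considered there. By the Varshamov–Gilbert bound, $\exp(c2^L)$ of them are at mutual distances at least $c\eta^2$. As $2^L=(\eta^2)^{-d/(2s)}$, the lower bound in (i) follows.

The second part of (ii) follows from (2.5) and (2.7), applied at the first level where $\eta^2\le\rho_n(t)$.

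We turn to (iii). When $\int u=0$ and $\|u\|_\infty\to0$,
$$T(1+u)=\varphi(1)+\tfrac12\varphi''(1)\|u\|^2+o(\|u\|^2). \tag{2.9}$$
Fix a nonzero $h\in\kappa\mathscr B_{2s}$. By (2.9) the $C^1$ function $y\mapsto T(1+yh)$ is not constant on $(0,1)$, so its derivative is nonzero at some $y_0\in(0,1)$. For a small $c$, the laws of the sample corresponding to $y_0$ and $y_0+cn^{-1/2}$ have chi-square divergence at most $(1+2c^2\|h\|^2/n)^n-1\le1$. Hence, for large $n$,
$$\beta_n(1,1)\ge cn^{-1/2}. \tag{2.10}$$

Next let $256\le M<\infty$. Take the first level at which $\eta^2\le\rho_n(s)$, so that $\eta^2\asymp\rho_n(s)$, and put
$$\lambda^2=\min\Big\{1,\frac{\log M}{2n\eta^2}\Big\}.$$
Let $\pi^0_\lambda,\pi^1_\lambda$ be the images of $\pi^0,\pi^1$ under $f\mapsto1+\lambda(f-1)$. They are priors on $\Theta$. This map amounts to replacing each observation by a uniform one with probability $1-\lambda$, which cannot increase $D$. So (2.6) holds for $\pi^0_\lambda$ and $\pi^1_\lambda$.

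By Lemma 2, each of these priors can be replaced by one carried by at most $M$ of its atoms, at a cost of at most $\frac12M^{-1/4}\le\frac18$ in total variation. The two resulting mixtures are within distance $\frac12$. By (2.5) and (2.9), the values of $T$ on the two supports differ by at least $c\lambda^2\eta^2$ when $n\ge n_0$, where $n_0$ does not depend on $M$. Therefore
$$\beta_n(M,M)\ge c\min\{n^{-1}\log M,\ \rho_n(s)\}. \tag{2.11}$$
The same argument, applied to the uniform density and $\pi^0$ at the first level where $\eta^2\le\rho_n(t)$, and with (2.7) in place of (2.6), gives
$$\beta_n(1,M')\ge c\min\{n^{-1}\log M',\ \rho_n(t)\}. \tag{2.12}$$
For fewer than $256$ atoms, (2.11) and (2.12) follow from (2.10). For infinite $M$ or $M'$ they follow by monotonicity. Since $\beta_n(M,M')$ dominates the left-hand sides of (2.10)–(2.12), we get the lower bound in (1.3). Finally (1.1) gives $R_n\ge c\rho_n(s)$. □

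## 3. Upper bounds for estimators and tests

The only estimator of $T$ that we need is a first-order correction of a minimum contrast estimator on a finite set. Its properties are classical, and a proof is included in the Appendix.

**LEMMA 4.** *Let $I\subset(0,\infty)$ be a compact interval, let $\varphi$ be of class $C^2$ on $I$, and let $\mathscr G$ be a finite set of densities with values in $I$. For $n\ge4$ there are an estimator $\hat f\in\mathscr G$, based on the first $\lfloor n/2\rfloor$ observations, and an estimator $\hat T$ such that, for every density $f$ with values in $I$,*
$$\mathbb E_f\|\hat f-f\|^2\le C\Big(\min_{g\in\mathscr G}\|f-g\|^2+\frac{1+\log|\mathscr G|}n\Big), \tag{3.1}$$
$$\mathbb E_f\big[\,|\hat T-T(f)|\ \big|\ \hat f\,\big]\le C\big(n^{-1/2}+\|\hat f-f\|^2\big). \tag{3.2}$$
*The constant depends only on $I$ and $\varphi$.*

Taking a net for $\mathscr G$, we obtain for any class $\Theta$ with values in $I$ and any $\varepsilon>0$,
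$$R_n\le C\big(n^{-1/2}+\varepsilon^2+n^{-1}H(\varepsilon,\Theta)\big). \tag{3.3}$$

We return to the set built in Section 2. The main point is that a quadratic form of small Hilbert–Schmidt norm measures its distances up to a constant factor.

**CLAIM 2.** *Let $J\ge1$ be an integer and $\varepsilon=2^{-Jt/d}$. There is a nonnegative self-adjoint operator $A$ of finite rank, with $\|A\|_{\rm HS}^2\le C2^J$, such that every $u\in K+\mathscr B_{2s}$ satisfies*
$$\|u\|^2\le C\big(\langle Au,u\rangle+\varepsilon^2\big),\qquad\langle Au,u\rangle\le C\big(\|u\|^2+\varepsilon^2\big). \tag{3.4}$$

**PROOF.** We first work at a single level. Let $v=\sum x_ja_j\in K_l$ with $|x|_1\le1$. Then $\|\Pi_{l,i}v\|=\eta w_i|\Phi_ix|_2$ for $b\le i<L$. The same holds for $i=L$ once the first $N$ coordinates of $x$ have been set to zero, which increases neither $|x|_1$ nor $|x|_2$.

Fix $b\le i<L$, and let $\Pi_{l,>i}$ be the projection on the layers above $i$. Use the upper bound in (2.8) for these layers, together with $\sum w_{i'}\le1$, and the lower bound for layer $i$. This gives
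$$\|\Pi_{l,>i}v\|\le3w_i^{-1}\|\Pi_{l,i}v\|+C\eta2^{-(i-b)/2}. \tag{3.5}$$
Using instead the upper bound for layer $i$ and the lower bound for layer $L-1$, whose weight is at least $\frac1{16}$, we get
$$w_i^{-1}\|\Pi_{l,i}v\|\le48\|v\|+C\eta2^{-(i-b)/2}. \tag{3.6}$$

Call a level *low* if $L\le J$, *intermediate* if $b\le J<L$ and *high* if $J<b$. At a high level $Ls/t>J$, that is, $\eta<\varepsilon$. The sum of the $\eta_l$ over the high levels is thus at most $C\varepsilon$.

Put $\theta=\frac12-t/d$, which is positive since $t\le2s<d/2$. At an intermediate level define
$$y=\min\{J-b,\ L-J\},\qquad i=i(l)=J-\lfloor\theta y\rfloor .$$
Each value of $y$ occurs for at most three levels. We have $b\le i<L$ and $\min\{i-b,L-i\}\le2y$, so that
$$w_i^{-1}\le16(1+y)^2,\qquad2^i\le2^{J+1-\theta y}. \tag{3.7}$$
Moreover $\eta\le2\cdot2^{-bt/d}=2\varepsilon\,2^{(J-b)t/d}$ and $i-b\ge(1-\theta)(J-b)$. Since $(1-\theta)/2-t/d=\theta/2$, it follows that
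$$\eta2^{-(i-b)/2}\le2\varepsilon\,2^{-\theta y/2}. \tag{3.8}$$
For $h\in\mathscr B_{2s}$, (2.4) and $t\le2s$ give
$$\|\Pi_lh\|\le C2^{-Lt/d}\le C\varepsilon\,2^{-yt/d}. \tag{3.9}$$

Let $S$ be the space of piecewise polynomials of degree at most $R$ on a regular partition of $[0,1]^d$ into $\lceil2^{J/d}\rceil^d$ cubes. Every $h\in\mathscr B_{2s}$ lies within $C2^{-2sJ/d}\le C\varepsilon$ of $S$. Let $V$ be the sum of $S$, of the spaces $F_l$ at the low levels, and of the layers $E_{l,i'}$, $i'\le i(l)$, at the intermediate levels. By (3.7), $\dim V\le C2^J$. Writing $\Pi_V$ for the projection on $V$ and $\sum'$ for a sum over the intermediate levels, we set
$$A=\Pi_V+\sum\nolimits'w_{i(l)}^{-2}\,\Pi_{l,i(l)} .$$
Again by (3.7),
$$\|A\|_{\rm HS}^2\le2\dim V+2\sum\nolimits'w_{i(l)}^{-4}2^{i(l)}\le C2^J\Big(1+\sum_{y\ge0}(1+y)^82^{-\theta y}\Big)\le C2^J .$$

Now let $u=v+h$ with $v\in K$ and $h\in\mathscr B_{2s}$. At each intermediate level put
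$$z_l=w_i^{-1}\|\Pi_{l,i}u\|,\qquad\omega_l=\eta2^{-(i-b)/2}+w_i^{-1}\|\Pi_lh\|.$$
Then $\langle Au,u\rangle=\|\Pi_Vu\|^2+\sum'z_l^2$, and $\sum'\omega_l^2\le C\varepsilon^2$ by (3.7)–(3.9). Applying (3.5) and (3.6) to $\Pi_lv=\Pi_lu-\Pi_lh\in K_l$ yields
$$\|\Pi_{l,>i}v\|\le3z_l+C\omega_l,\qquad z_l\le48\|\Pi_lu\|+C\omega_l .$$
As the spaces $F_l$ are orthogonal, the second of these inequalities proves the second half of (3.4).

For the first half, note that $v$ belongs to $V$ once its high levels and the orthogonal terms $\Pi_{l,>i(l)}v$ have been removed. Therefore
$$\|u-\Pi_Vu\|\le C\varepsilon+\Big(\sum\nolimits'\|\Pi_{l,>i(l)}v\|^2\Big)^{1/2}\le C\varepsilon+3\Big(\sum\nolimits'z_l^2\Big)^{1/2}.$$
It remains to square this inequality and add $\|\Pi_Vu\|^2$. □

**PROOF OF THE UPPER BOUNDS IN THEOREM 1.**

*Entropy.* We use Maurey's argument [Pisier (1981)]. A point of $K_l$ is the expectation of a random element of $\{0,\pm a_1,\dots,\pm a_{2N}\}$. The average of $m$ independent copies has mean squared error at most $\eta^2/m$. Hence $K_l$ has an $\eta m^{-1/2}$-net whose log-cardinality is at most $m\log(4N+1)\le Cm\eta^{-d/(2s)}$.

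Choose $q$ with $2<q<d/(2s)$. At the levels where $\eta_l>\varepsilon$, take $m=\lceil(\eta_l/\varepsilon)^q\rceil$. The radii and log-cardinalities of these nets are then at most
$$\varepsilon(\varepsilon/\eta_l)^{q/2-1}\qquad\text{and}\qquad C\varepsilon^{-d/(2s)}(\varepsilon/\eta_l)^{d/(2s)-q}.$$
Both sequences are geometric, with sums at most $C\varepsilon$ and $C\varepsilon^{-d/(2s)}$. The remaining levels contribute at most $C\varepsilon$ to the norm. Since $H(\varepsilon,\mathscr B_{2s})\le C\varepsilon^{-d/(2s)}$ [Kolmogorov and Tikhomirov (1961)], this proves (i).

Taking $\varepsilon^2=\rho_n(s)$ in (3.3), and recalling that $s<d/4$, we obtain
$$R_n\le C\rho_n(s). \tag{3.10}$$

*Tests.* Apply Claim 2 with $J=\lceil\frac{2d}{4t+d}\log_2n\rceil$. Then $\varepsilon^2\asymp\rho_n(t)$ and $\|A\|_{\rm HS}/n\le C\rho_n(t)$. Let $\phi_j$ be orthonormal eigenfunctions of $A$ for its nonzero eigenvalues $\mu_j$, and define
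$$U_g=\frac1{n(n-1)}\sum_{k\ne k'}\sum_j\mu_j\big(\phi_j(X_k)-\langle g,\phi_j\rangle\big)\big(\phi_j(X_{k'})-\langle g,\phi_j\rangle\big).$$
For $f,g\in\Theta$, the difference $u=f-g$ belongs to $K+\mathscr B_{2s}$, because $\kappa\le\frac12$. We have $\mathbb E_fU_g=\langle Au,u\rangle$.

In the Hoeffding decomposition of $U_g$, the linear term is twice the centered empirical mean of $Au$. The degenerate kernel is obtained by centering $\sum\mu_j\phi_j(x)\phi_j(x')$ in each variable. Since $f\le\frac32$ and $\|Au\|^2\le\|A\|_{\rm HS}\langle Au,u\rangle$,
$$\operatorname{Var}_fU_g\le\frac{6\|Au\|^2}n+\frac{9\|A\|_{\rm HS}^2}{2n(n-1)}\le C\rho_n(t)\big(\langle Au,u\rangle+\rho_n(t)\big).$$
By Chebyshev's inequality, with probability at least $1-\alpha$,
$$|U_g-\langle Au,u\rangle|\le\tfrac12\langle Au,u\rangle+C_\alpha\rho_n(t).$$
Together with (3.4), this is (2.2).

*Mixtures.* Let $\beta>0$ be admissible in the definition of $\beta_n(M,M')$, and let $\mathscr G,\mathscr G'$ be the supports of the corresponding priors. We bound $\beta$ in three ways. By (1.1) and (3.10),
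$$\beta\le C\rho_n(s). \tag{3.11}$$
Applying (1.1) and Lemma 4 to the finite class $\mathscr G\cup\mathscr G'$ gives
$$\beta\le C(n^{-1/2}+n^{-1}\log M'). \tag{3.12}$$
The third bound, which involves the smaller support only, is
$$\beta\le Cr,\qquad r=n^{-1/2}+\rho_n(t)+n^{-1}\log M. \tag{3.13}$$

To prove it we may assume that $M<\infty$. Take $\hat f$ and $\hat T$ from Lemma 4, applied to $\mathscr G$ alone. Compute $U=U_{\hat f}$ from the second half of the sample, with $\alpha=1/10$. If $f\in\mathscr G$, then (3.1), Markov's inequality and (2.2) provide a constant $C_1$ such that $U\le C_1r$ with probability at least $1-2\alpha$. Consider the test which accepts $\mathscr G$ when
$$U\le C_1r\qquad\text{and}\qquad\min_{g\in\mathscr G}|\hat T-T(g)|<\beta/2 .$$
For $f\in\mathscr G$, its error probability is at most $2\alpha+Cr/\beta$, by (3.1) and (3.2).

For $f\in\mathscr G'$ we condition on $\hat f$. If $\|f-\hat f\|^2>C_2r$, with $C_2$ large enough, (2.2) shows that $U>C_1r$ with probability at least $1-\alpha$. If $\|f-\hat f\|^2\le C_2r$, we use the fact that acceptance forces $|\hat T-T(f)|>\beta/2$. By (3.2) this has probability at most $Cr/\beta$.

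The two errors thus add up to at most $3\alpha+Cr/\beta$. Their sum is at least $\frac12$, since the mixtures are within distance $\frac12$. This proves (3.13).

The upper bound in (1.3) now follows from (3.12) if $n^{-1}\log M'\le\rho_n(t)$, from (3.11) if $n^{-1}\log M\ge\rho_n(s)$, and from (3.13) otherwise. □

*Arbitrary convex classes.* It remains to see that no convex class gives a wider gap.

**THEOREM 2.** *Let $\Theta$ be a convex set of densities with values in a compact interval $I\subset(0,\infty)$, and let $\varphi$ be of class $C^2$ with $\varphi''>0$ on $I$. If $\beta_n(1,\infty)=O(n^{-\gamma})$ for some $0<\gamma\le\frac12$, then $R_n=O(n^{-\gamma/(2-\gamma)})$.*

We shall turn a large separated set into a prior that is hard to tell from its own mean. The prior is obtained by exponential tilting.

**LEMMA 5.** *Let $\mathscr G\subset\mathbb L^2$ have cardinality $e^k>1$ and diameter at most $\Delta$. There is a probability $\pi$ on $\mathscr G$, with mean $\bar f$, whose atoms have mass at most $e^{-k/2}$ and such that*
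$$\sum_g\pi(g)\exp\langle z,g-\bar f\rangle\le\exp\Big(\frac{\Delta^2\|z\|^2}{2k}\Big)\qquad\text{for all }z\in\mathbb L^2. \tag{3.14}$$

**PROOF.** After a translation we may assume that $\|g\|\le\Delta$ on $\mathscr G$. Put $\sigma^2=\Delta^2/k$ and $\Lambda(z)=\log\sum_ge^{\langle z,g\rangle}$. The function $\Lambda(z)-\sigma^2\|z\|^2/2$ attains its maximum over $\mathbb L^2$ at some $z_0$ in the span of $\mathscr G$. Let $\pi(g)=\exp(\langle z_0,g\rangle-\Lambda(z_0))$.

The gradient vanishes at $z_0$, so $\bar f=\sigma^2z_0$. Maximality then gives
$$\Lambda(z_0+z)-\Lambda(z_0)\le\langle z,\bar f\rangle+\sigma^2\|z\|^2/2,$$
which is (3.14). Comparison with the origin gives $\Lambda(z_0)\ge k+\sigma^2\|z_0\|^2/2$. Hence $\log\pi(g)\le\Delta\|z_0\|-\sigma^2\|z_0\|^2/2-k\le-k/2$. □

**PROOF OF THEOREM 2.** Choose $B$ with $I\subset[1/B,B]$, and $c_0>0$ with $\varphi''\ge2c_0$ on $I$. Let $0<\varepsilon\le B$, and let $\mathscr G\subset\Theta$ consist of $e^k$ points whose mutual distances lie in $(\varepsilon,4\varepsilon]$. We first show that
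$$k\le C\varepsilon^{4-4/\gamma}. \tag{3.15}$$
Since $4-4/\gamma\le-4$, we may assume that $k\ge C_1\varepsilon^{-2}$ for a large constant $C_1$.

Take $\pi$ from Lemma 5 with $\Delta=4\varepsilon$. Its mean $\bar f$ belongs to $\Theta$ by convexity. Let $g,g'$ be independent with law $\pi$, and put $u=g-\bar f$, $u'=g'-\bar f$. As $\|u'/\bar f\|\le4B\varepsilon$, inequality (3.14), applied conditionally on $u'$, gives
$$1+\chi^2(\mathbb P_\pi^n,\mathbb P^n_{\bar f})=\mathbb E\big(1+\langle u,u'/\bar f\rangle\big)^n\le\exp(128B^2n^2\varepsilon^4/k).$$
Thus $D(\mathbb P^n_\pi,\mathbb P^n_{\bar f})\le\frac14$ for $n\le c_1\sqrt k\,\varepsilon^{-2}$.

On the other hand,
$$T(g)-T(\bar f)\ge\langle\varphi'(\bar f),u\rangle+c_0\|u\|^2 .$$
The linear term is centered, and its variance is at most $C\varepsilon^2/k$ by (3.14). At most one point of $\mathscr G$ satisfies $\|u\|\le\varepsilon/2$. The event $\{T(g)-T(\bar f)\ge c_0\varepsilon^2/8\}$ therefore has probability at least $1-e^{-k/2}-C/(k\varepsilon^2)$, which exceeds $\frac34$ when $C_1$ is large. Conditioning $\pi$ on this event moves the mixture by at most $\frac14$. We conclude that
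$$\beta_n(1,\infty)\ge c_0\varepsilon^2/8\qquad\text{for }n\le c_1\sqrt k\,\varepsilon^{-2}.$$
By assumption, $\beta_n(1,\infty)<c_0\varepsilon^2/8$ for $n=\lceil C_2\varepsilon^{-2/\gamma}\rceil$ if $C_2$ is large. This value of $n$ must exceed $c_1\sqrt k\,\varepsilon^{-2}$, which proves (3.15).

Applying (3.15) to maximal $\varepsilon$-separated subsets of balls of radius $2\varepsilon$ in $\Theta$, we get
$$H(\varepsilon,\Theta)\le H(2\varepsilon,\Theta)+C\varepsilon^{4-4/\gamma}.$$
The entropy vanishes for $\varepsilon\ge B$, so iteration yields $H(\varepsilon,\Theta)\le C\varepsilon^{4-4/\gamma}$. The theorem follows from (3.3) with $\varepsilon^2=n^{-\gamma/(2-\gamma)}$. □

**COROLLARY 1.** *Let $\varphi$ be of class $C^2$ with $\varphi''>0$ on $[\frac12,\frac32]$, and let $0<\delta<\gamma\le\frac12$. There exists a convex class of densities with values in $[\frac12,\frac32]$ for which*
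$$\beta_n(1,\infty)\asymp n^{-\gamma}\qquad\text{and}\qquad R_n\asymp n^{-\delta}$$
*if and only if $\delta\ge\gamma/(2-\gamma)$.*

**PROOF.** Necessity is Theorem 2. For sufficiency, define $s$ and $t$ by $\rho_n(s)=n^{-\delta}$ and $\rho_n(t)=n^{-\gamma}$. Then $s<t\le d/4$, and the condition $t\le2s$ is equivalent to $\delta\ge\gamma/(2-\gamma)$. Theorem 1 provides the class. □

**REMARK 4.** The corollary applies to $\int f^p$ for $p>1$ and, after a change of sign, to the Shannon entropy.

## Appendix

**PROOF OF LEMMA 3.** Theorem 5.2 of Baraniuk, Davenport, DeVore and Wakin (2008), applied to random signs, provides absolute constants $c_1,c>0$ such that, with probability at least $1-2e^{-cp}$,
$$\tfrac12|x|_2\le|\Phi x|_2\le\tfrac32|x|_2$$
for all $x$ with at most $m=\lfloor c_1p/\log p'\rfloor$ nonzero coordinates.

If $m=0$, the lemma holds for a large enough $C$, because $|x|_2\le1$ and $|\Phi x|_2\le1$. Otherwise, order the coordinates of $x$ by decreasing modulus and split $x$ into successive blocks $x_{(0)},x_{(1)},\dots$ of $m$ coordinates. For $j\ge1$ we have $|x_{(j)}|_2\le m^{-1/2}|x_{(j-1)}|_1$, so that $\sum_{j\ge1}|x_{(j)}|_2\le m^{-1/2}$. The triangle inequality gives
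$$\tfrac12|x|_2-2m^{-1/2}\le|\Phi x|_2\le\tfrac32|x|_2+\tfrac32m^{-1/2},$$
and $m\ge c_1p/(2\log p')$. □

**PROOF OF LEMMA 4.** Let $P'$ and $P''$ be the empirical measures of the two halves of the sample, and let $P$ be the law of one observation. Let $\hat f$ minimize $\|g\|^2-2P'g$ over $\mathscr G$. Let $g^*$ be a point of $\mathscr G$ nearest to $f$, and put $\varepsilon=\|g^*-f\|$.

Consider $g\in\mathscr G$ with $r=\|g-f\|>2\varepsilon$. If $\hat f=g$, then
$$2(P'-P)(g-g^*)\ge r^2-\varepsilon^2\ge3r^2/4.$$
The function $g-g^*$ is bounded by a constant, and its variance under $P$ is at most $Cr^2$. By Bernstein's inequality this event has probability at most $e^{-cnr^2}$. Hence
$$\mathbb P^n_f\big[\|\hat f-f\|^2>y\big]\le\min\{1,|\mathscr G|e^{-cny}\}\qquad\text{for }y\ge4\varepsilon^2,$$
and integration in $y$ gives (3.1).

Now set $\hat T=T(\hat f)+P''\varphi'(\hat f)-\langle\varphi'(\hat f),\hat f\rangle$. By Taylor's formula,
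$$|\hat T-T(f)|\le|(P''-P)\varphi'(\hat f)|+\tfrac12\sup_I|\varphi''|\,\|\hat f-f\|^2 .$$
Given $\hat f$, the first term has expectation at most $Cn^{-1/2}$, which proves (3.2). □

## References

BALAKRISHNAN, S., KENNEDY, E. H. and WASSERMAN, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

BARANIUK, R., DAVENPORT, M., DEVORE, R. and WAKIN, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* **28** 253–263.

BICKEL, P. and RITOV, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

BIRGÉ, L. and MASSART, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23** 11–29.

CAI, T. T. and LOW, M. G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* **33** 2930–2956.

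CAI, T. T. and LOW, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

CANDÈS, E., ROMBERG, J. and TAO, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* **59** 1207–1223.

COLLIER, O., COMMINGES, L. and TSYBAKOV, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45** 923–958.

DAUBECHIES, I. (1988). Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.* **41** 909–996.

DONOHO, D. and LIU, R. (1991). Geometrizing rates of convergence II. *Ann. Statist.* **19** 633–667.

DONOHO, D. and NUSSBAUM, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* **6** 290–323.

HAN, T. S. and VERDÚ, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* **39** 752–772.

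INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

JIA, Z. and POLYANSKIY, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

KANIA, L., MANOLE, T., WASSERMAN, L. and BALAKRISHNAN, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

KASHIN, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR-Izv.* **11** 317–333.

KERKYACHARIAN, G. and PICARD, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24** 485–507.

KOLMOGOROV, A. N. and TIKHOMIROV, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. Ser. 2* **17** 277–364.

LAURENT, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* **24** 659–681.

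LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

PISIER, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. 5. École Polytechnique, Palaiseau.

ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. and VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

TCHETGEN, E., LI, L., ROBINS, J. and VAN DER VAART, A. (2008). Minimax estimation of the integral of a power of a density. *Statist. Probab. Lett.* **78** 3307–3311.

WYNER, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21** 163–179.
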